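\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Feas}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Learning Fractals and Their Neural Network Functions\\ at a Doubly Exponential Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network of constant width and depth $\OO(k)$ can express, at resolution $2^{-k}$, the fractal generated by a totally disconnected affine Iterated Function System (IFS). To use such a network for compression, one has to find it from data. We show that $\OO(\log k)$ random points of the fractal are enough. Equivalently, $n$ points determine the fractal up to an error $\exp(-e^{cn})$. This rate is optimal already for translates of the Cantor set, and it requires no separation condition. Among self-similar systems and irreducible affine systems, with arbitrary overlaps and unknown weights, we characterize those which can be learned at this rate, down to the noise level and with exponentially small failure probability. In the irreducible case, which includes all systems on the line, they are exactly those whose invariant measure has less than full dimension. For totally disconnected affine systems we also give an algorithm which, starting from an initial guess of constant accuracy, finds the network in time polynomial in $k$.
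\end{abstract}

\bigskip
Fractals are among the clearest examples of what depth adds to a neural network. Dym, Sober and Daubechies \cite{DSD} proved that the $k$-th stage in the construction of a totally disconnected affine fractal, a set with exponentially many pieces, is expressed exactly by a ReLU network with $\OO(k)$ parameters. Malach and Shalev-Shwartz \cite{MS} obtained a version with a margin. Later work treated refinable functions and fractal curves \cite{refinable,BG}.

The application proposed in \cite{DSD} is compression, and for this the existence of a small network is only half of what is needed. The network must also be found. Here the evidence has been discouraging, since gradient descent provably fails on certain Cantor classification problems \cite{MS}. The weights of the network are explicit functions of the IFS, so finding them amounts to the \emph{inverse problem} of fractal geometry. That problem has been approached through moments \cite{BD}, the collage theorem \cite{collage}, expectation-maximization \cite{BR} and trained predictors \cite{Yam}. The guarantees from random samples that we know of pass through empirical moments or the Wasserstein error of the empirical measure (see \cite{SSM} for a recent example). They decay as a power of the sample size $n$. At such a rate, resolution $2^{-k}$ costs exponentially many samples.

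We show that the true cost is logarithmic in $k$. The reason is that a single point of a fractal carries information about every scale. If two fractals differ by $\delta$, then a fixed proportion of the sample should reveal this at scale $\delta$, however small $\delta$ is. One sample of size $n$ can then be reused at $e^{cn}$ successive scales before it misleads us.

The difficulty is to justify the words ``a fixed proportion'' when the pieces of the fractal overlap. A perturbation moves the overlapping layers in different directions, and these motions might cancel. We prove that cancellation forces the measure to be smooth along an invariant subspace, which can be read off from its dimension. The closest earlier result is due to Elekes, Keleti and M\'ath\'e \cite[Theorem 3.2]{EKM}. They showed, under strong separation, that a small nontrivial affine perturbation of a self-affine set misses a fixed proportion of it. Our rigidity statement (Proposition~\ref{prop:rigid}) allows overlaps, perturbs all maps and weights independently, and locates the discrepancy at the scale of the perturbation. It also shows that only finitely many systems in a given compact class generate the measure. The generating systems of separated sets were studied in \cite{EKM,FW}.

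\section{Problem setup and main results}

\subsection{Neural network notation}
As in \cite{DSD}, a \emph{neural network function} (NNF) is an alternating composition of affine maps and coordinatewise ReLUs, considered on a fixed large ball. Its depth is the number of ReLU layers and its width is the largest dimension of a layer. A nonempty compact set $C_0$ is \emph{nice} for the contractions $f_1,\dots,f_J$ if the sets $f_jC_0$ are disjoint subsets of $C_0$. An IFS which has such a set is \emph{totally disconnected}. Put $C_{k+1}=\bigcup_j f_jC_k$.

We use \cite[Theorem 1]{DSD}: if the $f_j$ are invertible and affine, and the nice set $C_0$ is a finite union of convex polytopes, then $C_k=\{\varphi_k\ge0\}$ for an explicit NNF $\varphi_k$ of width $\OO(1)$ and depth $\OO(k)$. This NNF repeats one block $k$ times.

\subsection{Iterated Function Systems and their samples}
Fix $d\ge1$, $J\ge2$ and a small $\kappa>0$, and put $\rho=1-\kappa$. Let $\G$ be the set of tuples $F=(f_1,\dots,f_J)$ of maps $f_j(x)=A_jx+b_j$ on $\RR^d$ such that $|b_j|\le1/\kappa$ and the singular values of $A_j$ lie in $[\kappa,\rho]$. Let $\W$ be the set of probability vectors $p\in[\kappa,1]^J$, and let $\Theta=\G\times\W$. Every invertible affine IFS with $J$ maps and positive weights lies in the compact set $\Theta$ when $\kappa$ is small. The maps may overlap in any way, and may even coincide.

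All these maps send the closed ball $B$ of radius $\kappa^{-2}$ about the origin into itself. We set
\[
\delta_0=\diam B,\qquad \|u\|=\sup_B|u|,\qquad |F-G|=\max_j\|f_j-g_j\|.
\]
For a word $w=j_1\cdots j_t$ let $f_w=f_{j_1}\circ\dots\circ f_{j_t}$, and define the products $A_w$ and $p_w$ similarly. An infinite word $\omega$ is the address of the point $\pi_F(\omega)=\lim_t f_{\omega_1\cdots\omega_t}(0)$. These points form the \emph{attractor} $K_F$. Since $|\pi_F-\pi_G|\le|F-G|/\kappa$, the Hausdorff distance satisfies
\begin{equation}\label{eq:haus}
d_H(K_F,K_G)\le|F-G|/\kappa .
\end{equation}
If the digits of $\omega$ are independent with law $p$, then the law $\mu_{F,p}$ of $\pi_F(\omega)$ is the unique probability measure with $\mu=\sum_jp_jf_{j*}\mu$. We write $(F,p)$ for the unknown system, $K$ for its attractor and $\mu$ for its measure. The translate of $\mu$ by $t$ is $\tau_t\mu$. Several systems may generate $\mu$, and we collect them in
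\[
\Z=\{G\in\G:\ \mu_{G,q}=\mu\text{ for some }q\in\W\}.
\]

A \emph{$\sigma$-noisy sample} consists of random points $Y_1,\dots,Y_n$ with $|Y_i-X_i|\le\sigma$, where the $X_i$ are independent with law $\mu$. The noise is otherwise arbitrary. An \emph{estimator} is a Borel function of $Y_1,\dots,Y_n$, given for every $n$.

\begin{Definition}[Rapid learning]
An estimator $\hat K$, whose values are nonempty compact sets, \emph{learns $\mu$ rapidly} if there are $c,C>0$ such that for all $n$, all $\sigma\ge0$ and all $\sigma$-noisy samples,
\begin{equation}\label{eq:rapid}
\PP\Big(d_H(\hat K,K)>C\big(\sigma+\exp(-e^{cn})\big)\Big)\le Ce^{-cn}.
\end{equation}
\end{Definition}
Thus resolution $2^{-k}$ is reached with probability $1-\eta$ from $\OO(\log(k/\eta))$ points, each known to $k+\OO(1)$ binary places.

A linear subspace $E$ is \emph{invariant} if $A_jE=E$ for all $j$. The IFS is \emph{irreducible} if only $\{0\}$ and $\RR^d$ are invariant. This is automatic for $d=1$, and holds for almost every choice of the matrices in any dimension. The IFS is \emph{spanning} if $K$ lies in no affine hyperplane.

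Self-affine measures are exact dimensional \cite[Theorem 1.2]{Feng}, so their Hausdorff and entropy dimensions agree. We denote the common value by $\dim$. Let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. If $E$ is invariant then $P^\perp_*\mu$ is self-affine, and $\dim\mu\le\dim E+\dim P^\perp_*\mu$. We borrow a term of Hochman \cite{Hoch} for the case of equality.

\begin{Definition}[Saturated]
The measure $\mu$ is \emph{saturated along} an invariant subspace $E$ if $\dim\mu=\dim E+\dim P^\perp_*\mu$. It is \emph{saturated} if this holds for some invariant $E\neq\{0\}$.
\end{Definition}
For an irreducible IFS, saturation just means $\dim\mu=d$.

\subsubsection{Examples}
The uniform measures on the Cantor set, the Sierpinski triangle and the Koch curve are not saturated. Neither is the golden ratio Bernoulli convolution, although its attractor is a whole interval. Lebesgue measure on an interval is saturated, and so is its product with the Cantor measure. See Appendix~\ref{app:examples}.

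\subsection{Main results}
\begin{Theorem}\label{thm:main}
There is an estimator $\hat G$ with values in $\G$, depending only on $d,J,\kappa$, with the following property. Let $(F,p)\in\Theta$ be spanning, and assume that $F$ is irreducible or consists of similarities.
\begin{enumerate}
\item If $\mu$ is not saturated, then $K_{\hat G}$ learns $\mu$ rapidly. Moreover $\Z$ is finite, and there are $c,C>0$ such that with probability at least $1-Ce^{-cn}$,
\[
\dist(\hat G,\Z)\le C\big(\sigma+\exp(-e^{cn})\big).
\]
This remains true if up to $cn$ of the points are replaced by arbitrary ones.
\item If $\mu$ is saturated, then for every estimator, the set of $t\in\RR^d$ for which it learns $\tau_t\mu$ rapidly has Lebesgue measure zero.
\end{enumerate}
\end{Theorem}

The estimator is not told the weights or the noise level, and needs no initial guess. The constants depend on $\mu$. They come from a compactness argument and are not explicit. Appendix~\ref{app:lift} converts $\hat G$ into an NNF of constant width and depth $\OO(k)$.

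The double exponential cannot be improved, even without noise and when only the position of the fractal is unknown. The next theorem applies to the Cantor set and to the Sierpinski triangle.

\begin{Theorem}\label{thm:lower}
Let $(F,p)\in\Theta$ have equal matrices, equal weights and $b_1\ne b_2$. There is a constant $C$ such that for all large $n$ and every estimator $\hat K$, some $t\in[0,1]^d$ has the following property. On $n$ exact samples from $\tau_t\mu$,
\[
\PP\big(d_H(\hat K,K+t)\ge\exp(-CJ^n)\big)\ge1/3 .
\]
\end{Theorem}

Theorem~\ref{thm:main} makes no claim about running time. For totally disconnected systems, which are the ones in \cite[Theorem 1]{DSD}, a rough guess can be refined in polynomial time. No assumption on invariant subspaces is needed here.

\begin{Theorem}\label{thm:fast}
Let $F^0\in\G$ be spanning and totally disconnected. There are a neighborhood $\N$ of $F^0$, a constant $C$ and an algorithm such that the following holds for all $F\in\N$, $p\in\W$, $k\ge2$ and $0<\eta\le1/2$. Given $n\ge C\log(k/\eta)$ samples from $\mu_{F,p}$, each to $Ck$ binary places, the algorithm runs in time polynomial in $n$ and $k$. It returns an NNF $\varphi$ of width at most $C$ and depth at most $Ck$ which, with probability at least $1-\eta$, satisfies
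\[
d_H(\{\varphi\ge0\},K_F)\le2^{-k}.
\]
\end{Theorem}

A compact class of such systems is covered by finitely many of these neighborhoods. Without any guess, one therefore obtains in polynomial time a list of $\OO(1)$ networks, one of which is accurate with probability at least $1-\eta$.

Section~\ref{sec:prelim} collects the tools for Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. Theorems~\ref{thm:lower} and \ref{thm:fast} are proved in Appendix~\ref{app:proofs}.

\section{Theoretical preliminaries}\label{sec:prelim}

\subsection{A norm for each scale}
For a finite signed measure $\nu$ and $\delta>0$, let
\[
\|\nu\|_\delta=\sup\Big\{\int\psi\,d\nu:\ |\psi|\le1,\ \Lip\psi\le1/\delta\Big\}.
\]
The supremum is attained. This norm is translation invariant, is nonincreasing in $\delta$, and is at most $\|\nu\|_{TV}=|\nu|(\RR^d)$. For Lipschitz maps $g,g'$ and a bounded Lipschitz function $\phi$, the definition gives
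\begin{align}
\|g_*\nu\|_\delta&\le\max(1,\Lip g)\,\|\nu\|_\delta,\label{eq:push}\\
\|g_*\nu-g'_*\nu\|_\delta&\le\delta^{-1}\textstyle\int|g-g'|\,d|\nu|,\label{eq:move}\\
\|\phi\nu\|_\delta&\le(\sup|\phi|+\delta\Lip\phi)\,\|\nu\|_\delta.\label{eq:mult}
\end{align}
Random addresses with weights $q$ and $q'$ can be coupled so that their first $t$ digits agree, except with probability at most $t\|q-q'\|_{\ell^1}/2$. Hence, for every integer $t\ge1$,
\begin{equation}\label{eq:cont}
\|\mu_{G,q}-\mu_{G',q'}\|_\delta\le\frac{|G-G'|}{\kappa\delta}+t\|q-q'\|_{\ell^1}+\frac{\rho^t\delta_0}{\delta}.
\end{equation}
In particular, $\theta\mapsto\mu_\theta$ is continuous on $\Theta$ in each of these norms.

\subsection{Flatness}
\begin{Definition}[Flat]
The measure $\mu$ is \emph{flat along} a subspace $E$ if there are scales $s_m\to0$ such that $\|\tau_{s_mu}\mu-\mu\|_{s_m}\to0$ for every $u\in E$.
\end{Definition}
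To prove flatness it is enough to find $\delta_m\to0$ and a constant $C$ such that
\begin{equation}\label{eq:criterion}
\limsup_{m\to\infty}\|\tau_{M\delta_mu}\mu-\mu\|_{M\delta_m}\le C/M\qquad\text{for all }u\in E\text{ and }M=1,2,\dots
\end{equation}
Indeed, the norm in \eqref{eq:criterion} is a $1$-Lipschitz function of $u$, by \eqref{eq:move}. For each $M$ we can therefore choose $m$ so large that it is at most $(C+1)/M$ for all $u\in E$ with $|u|\le M$, and that $s_M=M\delta_m\le1/M$.

\subsection{Entropy between scales}
We measure entropy with Gaussian smoothing, as in \cite{BV}. Let $X$ have law $\mu$, and let $Z_\Sigma$ be an independent centered Gaussian with covariance $\Sigma>0$. Write $h(\Sigma)$ for the differential entropy of $X+Z_\Sigma$, and $\mu^\delta$ for the law of $X+Z_{\delta^2I}$. Up to a bounded error, $h(r^2I)-d\log r$ is the entropy of $\mu$ on a grid of mesh $r$. Thus
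\begin{equation}\label{eq:dim}
h(r^2I)=(d-\dim\mu+o(1))\log r\qquad(r\to0).
\end{equation}
For $\Sigma\le\Sigma'$ put $D(\Sigma,\Sigma')=h(\Sigma')-h(\Sigma)$. This is the mutual information between $U$ and $X+Z_\Sigma+U$, where $U$ is an independent Gaussian with covariance $\Sigma'-\Sigma$. Further independent noise can only decrease it, and revealing a variable independent of $U$ can only increase it. Adding noise of covariance $\Sigma''\ge0$, or revealing $X$, gives
\begin{equation}\label{eq:D1}
0\le D(\Sigma+\Sigma'',\Sigma'+\Sigma'')\le D(\Sigma,\Sigma')\le\tfrac12\log\det(\Sigma'\Sigma^{-1}).
\end{equation}
A \emph{cut} is a finite set of words which contains exactly one prefix of each infinite word. Revealing the prefix $w$ of the address of $X$ which lies in a given cut, and then applying $f_w^{-1}$, gives
\begin{equation}\label{eq:D2}
D(\Sigma,\Sigma')\le\sum_{w\text{ in the cut}}p_w\,D(\Sigma_w,\Sigma'_w),\qquad\text{where }\Sigma_w=A_w^{-1}\Sigma A_w^{-T}.
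\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We assume the hypotheses of the theorem throughout this section. There are five steps.
\begin{enumerate}
\item If moving the layers of $\mu$ in different directions leaves $\mu$ almost unchanged, then each layer is almost unchanged (Section~\ref{sub:layers}).
\item Unless $\mu$ is flat along a nonzero invariant subspace, an error of size $\delta$ in the maps is therefore visible at scale $\delta$ (Section~\ref{sub:rigid}).
\item Flatness is equivalent to saturation (Section~\ref{sub:flat}).
\item When errors are visible at their own scale, they can be halved repeatedly using the same sample. This gives part 1 (Section~\ref{sub:estimator}).
\item A flat measure is hard to tell from some of its translates. This gives part 2 (Section~\ref{sub:converse}).
\end{enumerate}

\subsection{Overlapping layers do not cancel}\label{sub:layers}
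Given a sequence $\delta_m\to0$, we write $\nu_m\approx\nu_m'$ if $\|\nu_m-\nu_m'\|_{\delta_m}\to0$. The second part of the following lemma is an approximate and local form of the Choquet--Deny theorem \cite{CD}.

\begin{Lemma}\label{lem:layers}
Let $a_1,\dots,a_J\ge0$ be Borel functions with sum $1$, let $v_1,\dots,v_J$ be affine vector fields, and put
\[
T_m\nu=\sum_j(\id+\delta_mv_j)_*(a_j\nu).
\]
If $T_m\mu\approx\mu$, then
\begin{enumerate}
\item[(a)] $T_m(\phi\mu)\approx\phi\mu$ for every $\phi\in L^1(\mu)$;
\item[(b)] $(\id+\delta_mv_j)_*(a_j\mu)\approx a_j\mu$ for every $j$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) If $\phi$ is bounded and Lipschitz, then $\phi\,T_m\mu\approx\phi\mu$ by \eqref{eq:mult}, while $\|\phi\,T_m\mu-T_m(\phi\mu)\|_{TV}=\OO(\delta_m)$. Such functions are dense in $L^1(\mu)$, and $T_m$ does not increase total variation. The general case follows.

(b) Fix $\epsilon,N>0$. Partition $K$ into finitely many Borel sets, on each of which every $a_j$ and every $v_j$ oscillates by at most $\epsilon$. Let $R$ be one of them and $\mu_R$ the restriction of $\mu$ to it. Let $\alpha_j,\xi_j$ be the values of $a_j,v_j$ at one point of $R$. The operator $U_m=\sum_j\alpha_j\tau_{\delta_m\xi_j}$ does not increase $\|\cdot\|_{\delta_m}$. By (a) and \eqref{eq:move},
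\[
\limsup_m\|U_m\mu_R-\mu_R\|_{\delta_m}\le(J+1)\epsilon\,\mu(R).
\]
Let $V_m=e^{-N}\sum_{i\ge0}N^iU_m^i/i!$. Telescoping each power gives
\[
\limsup_m\|V_m\mu_R-\mu_R\|_{\delta_m}\le N(J+1)\epsilon\,\mu(R).
\]
The operator $V_m$ is convolution with the law of $\delta_m\sum_j\Pi_j\xi_j$, where the $\Pi_j$ are independent Poisson variables with means $N\alpha_j$. If $\Pi$ is Poisson with mean $\lambda>0$, then the $\ell^1$ distance between the laws of $\Pi$ and $\Pi+1$ is $\EE|\Pi/\lambda-1|\le\lambda^{-1/2}$. Hence
\[
\alpha_j\|\tau_{\delta_m\xi_j}V_m\mu_R-V_m\mu_R\|_{TV}\le N^{-1/2}\mu(R),
\]
and the triangle inequality yields
\[
\limsup_m\ \alpha_j\|\tau_{\delta_m\xi_j}\mu_R-\mu_R\|_{\delta_m}\le\big(2N(J+1)\epsilon+N^{-1/2}\big)\mu(R).
\]
Sum over $R$, and replace $\alpha_j,\xi_j$ by $a_j,v_j$ at a total cost of at most $3\epsilon$. Then let $\epsilon\to0$, and finally $N\to\infty$.
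\end{proof}

\subsection{Rigidity at every scale}\label{sub:rigid}
For an invertible affine map $g$ with linear part $A$, the pull-back of a vector field $u$ is $g^*u=A^{-1}u\circ g$. It satisfies $g^{-1}\circ(\id+\delta u)\circ g=\id+\delta g^*u$.

\begin{Lemma}\label{lem:constant}
Let $W\ne\{0\}$ be a linear space of affine vector fields with $f_j^*W\subseteq W$ for all $j$. Then the constant fields in $W$ form a nonzero invariant subspace of $\RR^d$.
\end{Lemma}
\begin{proof}
Invariance is clear. We use a standard fact: a rational representation of a linear algebraic group in characteristic zero is completely reducible if and only if the unipotent radical acts trivially on it (see \cite{Mostow}).

Let $\mathbf H$ be the Zariski closure of the group of affine maps generated by the $f_j$, acting on $\RR^{d+1}$ in homogeneous coordinates. The action of its linear parts on $\RR^d$ is completely reducible, because it is irreducible or is generated by similarities. The unipotent radical of $\mathbf H$ therefore consists of the translations by the vectors of some invariant subspace $T$.

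These translations act trivially on $\RR^{d+1}/T$. So the invariant hyperplane $\RR^d/T$ has an invariant complement, spanned by the class of some $(x_0,1)$. This says that every $f_j$ preserves $x_0+T$. Hence $K\subseteq x_0+T$, and $T=\RR^d$ because $F$ is spanning.

Thus $\mathbf H$ contains all translations. The stabilizer of $W$ is an algebraic group containing the $f_j$, so it contains $\mathbf H$. If $u\in W$ is not constant, then $u(\cdot+t)-u$ is a nonzero constant field in $W$ for a suitable $t$.
\end{proof}

\begin{Proposition}\label{prop:rigid}
Suppose that $\mu$ is not flat along any nonzero invariant subspace. Then $\Z$ is finite, and there is $c_0>0$ such that for all $(G,q)\in\Theta$,
\[
0<\delta\le\dist(G,\Z)\quad\Longrightarrow\quad\|\mu_{G,q}-\mu\|_\delta\ge c_0 .
\]
\end{Proposition}
\begin{proof}
We first show that if either conclusion fails, there is a sequence $\theta_m=(G_m,q_m)\to(G,q)$ in $\Theta$ with
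\begin{equation}\label{eq:bad}
\mu_{G,q}=\mu,\qquad\delta_m:=|G_m-G|>0,\qquad\mu_{\theta_m}\approx\mu .
\end{equation}
If $\Z$ is infinite, this follows from compactness and \eqref{eq:cont}. If the second conclusion fails, there are $\theta_m$ and $0<\delta_m'\le\dist(G_m,\Z)\le\delta_0$ with $\|\mu_{\theta_m}-\mu\|_{\delta'_m}\to0$. Pass to a subsequence with a limit $(G,q)$. Then $\mu_{G,q}=\mu$, so $G\in\Z$ and $\delta_m\ge\delta_m'$. This gives \eqref{eq:bad}.

Now assume \eqref{eq:bad}. The operator $\nu\mapsto\sum_jq_{m,j}(g_{m,j})_*\nu$ fixes $\mu_{\theta_m}$, and by \eqref{eq:push} it does not increase $\|\cdot\|_{\delta_m}$. Therefore $\sum_jq_{m,j}(g_{m,j})_*\mu\approx\mu$. Along a subsequence, the affine fields $(g_{m,j}-g_j)\circ g_j^{-1}/\delta_m$ converge to fields $v_j$, not all zero. Using \eqref{eq:move} and $q_m\to q$, we get
\[
\sum_j(\id+\delta_mv_j)_*(q_jg_{j*}\mu)\approx\mu .
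\]
No rate of convergence of the weights was needed for this. Since $\sum_jq_jg_{j*}\mu=\mu$, we can write $q_jg_{j*}\mu=a_j\mu$ with $a_j\ge0$ and $\sum_ja_j=1$. Lemma~\ref{lem:layers}(b) gives $(\id+\delta_mv_j)_*g_{j*}\mu\approx g_{j*}\mu$. Pushing forward by $g_j^{-1}$, we find that each $g_j^*v_j$ belongs to
\[
\Gamma=\{u\text{ an affine field}:\ (\id+\delta_mu)_*\mu\approx\mu\}.
\]
In particular $\Gamma\ne\{0\}$.

On $K$ we have $(\id+\delta_mu')\circ(\id+\delta_mu)=\id+\delta_m(u+u')+\OO(\delta_m^2)$. By \eqref{eq:push} and \eqref{eq:move}, it follows that $(\id+\delta_m(u+u'))_*\mu\approx(\id+\delta_mu')_*\mu$ for $u\in\Gamma$ and any affine $u'$. So $\Gamma$ is an additive group.

Next let $u\in\Gamma$. Apply Lemma~\ref{lem:layers}(a) with all fields equal to $u$ and with $\phi=d(f_{j*}\mu)/d\mu$, and push forward by $f_j^{-1}$. This shows that $f_j^*u\in\Gamma$. By Lemma~\ref{lem:constant}, the constant fields in the real span $W$ of $\Gamma$ form a nonzero invariant subspace $E$.

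The group $\Gamma$ contains a basis of $W$, so every element of $W$ is within a fixed distance $C$ of $\Gamma$. Given $u\in E$ and $M\ge1$, choose $\gamma\in\Gamma$ with $\|Mu-\gamma\|\le C$. Then
\[
\|\tau_{M\delta_mu}\mu-\mu\|_{M\delta_m}\le C/M+\|(\id+\delta_m\gamma)_*\mu-\mu\|_{\delta_m}.
\]
Thus \eqref{eq:criterion} holds and $\mu$ is flat along $E$, a contradiction.
\end{proof}

\subsection{Flatness and dimension}\label{sub:flat}
Dimension is an average over scales, whereas flatness concerns a sequence of scales that may be very sparse. Inequality \eqref{eq:D2} bridges this gap, because it carries a bound from one scale to all finer ones.

\begin{Proposition}\label{prop:flat}
Let $E\ne\{0\}$ be invariant. Then $\mu$ is flat along $E$ if and only if it is saturated along $E$.
\end{Proposition}
\begin{proof}
Put $\Phi(s,t)=h(s^2P+t^2P^\perp)$, which is nondecreasing in both variables. Let $h^\perp(t)$ be the differential entropy of $P^\perp(X+Z_{t^2I})$ in $E^\perp$, with $h^\perp=0$ if $E=\RR^d$. As in \eqref{eq:dim},
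\begin{equation}\label{eq:dimperp}
h^\perp(t)=(d-\dim E-\dim P^\perp_*\mu+o(1))\log t\qquad(t\to0).
\end{equation}

\textbf{Flatness in terms of entropy.} Suppose that $\mu$ is flat along $E$ at the scales $s_m$. We claim that
\begin{equation}\label{eq:entflat}
\Phi(Ms_m,s_m)-\Phi(s_m,s_m)\to0\qquad\text{for every }M>1 .
\end{equation}
Write $s=s_m$ and fix $u\in E$. Let $L$ be the density of $\tau_{su}\mu^s$ with respect to $\mu^s$. Gaussian smoothing at scale $s$ turns a function bounded by $1$ into a $1/s$-Lipschitz one, so
\[
\int|L-1|\,d\mu^s\le\|\tau_{su}\mu-\mu\|_s\to0 .
\]
The data processing inequality, applied to two shifted Gaussians, gives $\int|L-1|^2d\mu^s\le e^{|u|^2}$ and $\int L\log L\,d\mu^s\le|u|^2/2$. Since $L\log L-L+1\le C|L-1|^{3/2}$, the Cauchy--Schwarz inequality shows that $\int L\log L\,d\mu^s\to0$. The mutual information in \eqref{eq:entflat} is at most the average of this relative entropy over a Gaussian $u$ with covariance $(M^2-1)P$. Dominated convergence proves the claim.

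\textbf{Flat implies saturated when $E=\RR^d$.} Fix $s>0$, and put
\[
\epsilon=D(s^2I,\kappa^{-2}s^2I),\qquad D_s(\Sigma)=D(\Sigma,\Sigma+s^2I).
\]
We have $\rho^{-2}I\le A_j^{-1}A_j^{-T}\le\kappa^{-2}I$. By \eqref{eq:D2} and \eqref{eq:D1},
\[
D_s(\Sigma)\le\sum_jp_jD(\Sigma_j,\Sigma_j+\kappa^{-2}s^2I)\le\epsilon+\sum_jp_jD_s(\Sigma_j).
\]
Start from $\Sigma=r^2I$ with $r<s$, and iterate $t=\lceil\log(s/r)/\log(1/\rho)\rceil$ times. All the resulting covariances satisfy $\Sigma_w\ge s^2I$, so that $D_s(\Sigma_w)\le\frac d2\log2$ by \eqref{eq:D1}. Hence
\[
h(s^2I)-h(r^2I)\le D_s(r^2I)\le t\epsilon+\tfrac d2\log2 .
\]
Letting $r\to0$ and using \eqref{eq:dim}, we obtain $(d-\dim\mu)\log(1/\rho)\le\epsilon$. Along $s=s_m$ we have $\epsilon\to0$, by \eqref{eq:entflat}. So $\dim\mu=d$.

\textbf{Flat implies saturated when $E\ne\RR^d$.} In this case the $f_j$ are similarities, and $E^\perp$ is invariant too. Let $r_w$ be the ratio of $f_w$. For the covariances in the definition of $\Phi$ we have $\Sigma_w=r_w^{-2}\Sigma$. For each $0<x<1$ there is a cut on which $\kappa x<r_w\le x$.

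Fix $M>1$. By \eqref{eq:entflat} there is $s$ with $\Phi(Ms/\kappa,s)-\Phi(s,s)\le1$. For small $r$, use \eqref{eq:D2} with $x=r/s$, and then \eqref{eq:D1}:
\begin{align*}
\Phi(Mr,r)-\Phi(r,r)&\le\sup_{s\le a\le s/\kappa}\big[\Phi(Ma,a)-\Phi(a,a)\big]\\
&\le\sup_{s\le a\le s/\kappa}\big[\Phi(Ma,s)-\Phi(a,s)\big]\le1 .
\end{align*}
The cut with $x=Mr$ gives
\begin{align*}
\Phi(Mr,Mr)-\Phi(Mr,r)&\le\sup_{1\le a\le1/\kappa}\big[\Phi(a,a)-\Phi(a,a/M)\big]\\
&\le\Phi(1/\kappa,1/\kappa)-\Phi(1,1/M).
\end{align*}
By the chain rule $\Phi(1,1/M)\ge h^\perp(1/M)$, since the conditional entropy of the $E$ component is at least that of a standard Gaussian. Adding the two bounds, we get
\[
h(M^2r^2I)-h(r^2I)\le C-h^\perp(1/M)
\]
for all small $r$, with $C$ independent of $M$. Averaging over $r=M^{-i}$ and using \eqref{eq:dim} yields $(d-\dim\mu)\log M\le C-h^\perp(1/M)$. Now let $M\to\infty$. By \eqref{eq:dimperp}, $\dim\mu\ge\dim E+\dim P^\perp_*\mu$, as required.

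\textbf{Saturated implies flat.} Projection onto $E^\perp$ cannot increase mutual information, so $\Phi(2r,2r)-\Phi(2r,r)\ge h^\perp(2r)-h^\perp(r)$. Hence
\[
0\le\Phi(2r,r)-\Phi(r,r)\le\big[h(4r^2I)-h(r^2I)\big]-\big[h^\perp(2r)-h^\perp(r)\big].
\]
By saturation, \eqref{eq:dim} and \eqref{eq:dimperp}, the averages of the right side over $r=2^{-i}$ tend to zero. So $\Phi(2\delta_m,\delta_m)-\Phi(\delta_m,\delta_m)\to0$ for some sequence $\delta_m\to0$.

Put $\beta_m(u)=\|\tau_{\delta_mu}\mu^{\delta_m}-\mu^{\delta_m}\|_{TV}$. Pinsker's inequality and the triangle inequality give $\EE\beta_m(U-U')\to0$, where $U,U'$ are independent Gaussians with covariance $3P$. The functions $\beta_m$ are $1$-Lipschitz, and the law of $U-U'$ has support $E$. Therefore $\beta_m(u)\to0$ for every $u\in E$. Since $\|\mu^\delta-\mu\|_{M\delta}\le\sqrt d/M$, condition \eqref{eq:criterion} holds with $C=2\sqrt d$.
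\end{proof}

\subsection{Construction of the estimator}\label{sub:estimator}
At each scale we apply the minimum distance rule of Yatracos \cite{Yat} to a local net, in the spirit of Le Cam \cite{LeCam}. From now on $\delta_l=2^{-l}\delta_0$.

For $l\ge1$ let $\Theta_l$ be the product of a maximal $(\delta_l/n)$-separated subset of $\G$ and a maximal $\frac1{n(n+l)}$-separated subset of $(\W,\ell^1)$. Taking $t=\lceil(n+l)/\kappa\rceil$ in \eqref{eq:cont}, we see that for every $(G,q)\in\Theta$ there is $(G',q')\in\Theta_l$ with
\begin{equation}\label{eq:net}
|G-G'|\le\delta_l,\qquad\|\mu_{G,q}-\mu_{G',q'}\|_{\delta_l}\le\epsilon_n:=\frac4{\kappa n}.
\end{equation}
It is important that the net of weights has size polynomial in $l$. For each pair $\theta,\theta'\in\Theta_l$ fix a function $\psi_{l,\theta,\theta'}$ which attains $\|\mu_\theta-\mu_{\theta'}\|_{\delta_l}$.

Let $\hat G_0\in\G$ be arbitrary. At step $l\ge1$, the \emph{candidates} are the points $(G,q)\in\Theta_l$ with $|G-\hat G_{l-1}|\le3\delta_l$. Let $\Psi_l$ be the set of functions $\psi_{l,\theta,\theta'}$ attached to pairs of candidates. Choose a candidate $\hat\theta_l=(\hat G_l,\hat q_l)$ which minimizes
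\[
\Delta_l(\theta)=\max_{\psi\in\Psi_l}\Big|\int\psi\,d\mu_\theta-\frac1n\sum_i\psi(Y_i)\Big|,
\]
breaking ties in a fixed order. Whatever the data, $\hat G_l$ converges to a limit $\hat G$, and $|\hat G-\hat G_l|\le3\delta_l$. This limit is our estimator.

\begin{proof}[Proof of part 1]
By Proposition~\ref{prop:flat}, the conclusions of Proposition~\ref{prop:rigid} hold. Let $c>0$ be small, with $c\le c_0/20$, and put $k=\lceil2e^{cn}\rceil$. By enlarging $C$ in the theorem we may assume that $\epsilon_n\le c_0/10$.

Call a point of $\Theta_l$ \emph{relevant} if its maps are within $5\delta_l$ of $\Z$. This notion does not depend on the data. Since $\Z$ is finite, a volume bound shows that there are at most $(n+l)^{\OO(1)}$ relevant points. Consider the event that
\[
\Big|\int\psi\,d\mu-\frac1n\sum_i\psi(X_i)\Big|\le\frac{c_0}{10}
\]
for all $\psi=\psi_{l,\theta,\theta'}$ with $l\le k$ and $\theta,\theta'$ relevant. By Hoeffding's inequality it fails with probability at most $(n+k)^{\OO(1)}\exp(-c_0^2n/200)$. This is at most $Ce^{-cn}$ when $c$ is small enough. We work on this event.

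We claim that $\dist(\hat G_l,\Z)\le\delta_l$ for $l=0$, and for every $l\le k$ with $\delta_l\ge10\sigma/c_0$. The case $l=0$ holds because $\diam\G\le\delta_0$. Suppose that the claim holds for $l-1$. Then all candidates at step $l$ are relevant. By \eqref{eq:net}, some candidate $\theta^\circ$ satisfies $\|\mu_{\theta^\circ}-\mu\|_{\delta_l}\le\epsilon_n$. The noise changes each empirical mean by at most $\sigma/\delta_l\le c_0/10$, and the replaced points change it by at most $2c\le c_0/10$. Hence $\Delta_l(\theta^\circ)\le4c_0/10$. Using the function attached to the pair $\hat\theta_l,\theta^\circ$, we get
\[
\|\mu_{\hat\theta_l}-\mu\|_{\delta_l}\le\Delta_l(\hat\theta_l)+\Delta_l(\theta^\circ)+\epsilon_n\le2\Delta_l(\theta^\circ)+\epsilon_n<c_0 .
\]
Proposition~\ref{prop:rigid} now gives $\dist(\hat G_l,\Z)<\delta_l$, which completes the induction.

For the last $l$ covered by the claim,
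\[
\dist(\hat G,\Z)\le4\delta_l\le4\max(20\sigma/c_0,\,2^{-k}\delta_0)\le C\big(\sigma+\exp(-e^{cn})\big).
\]
Every member of $\Z$ has attractor $\operatorname{supp}\mu=K$, so \eqref{eq:rapid} follows from \eqref{eq:haus}.
\end{proof}

\subsection{Saturated measures}\label{sub:converse}
\begin{proof}[Proof of part 2]
Fix an estimator and an integer $N\ge1$. It suffices to show that the set of $t$ for which \eqref{eq:rapid} holds for $\tau_t\mu$, with $C=N$ and $c=1/N$, is null.

By Proposition~\ref{prop:flat} there are a vector $u$ with $|u|=5N$ and scales $s_m\to0$ such that $\epsilon_m=\|\tau_{s_mu}\mu-\mu\|_{s_m}\to0$. Kantorovich duality for the metric $\min(2,|x-y|/s_m)$ gives a pair $(X,X')$, both of law $\mu$, with
\[
\PP(|X+s_mu-X'|>s_m)\le\epsilon_m .
\]
The \emph{$m$-th noise rule} for $\tau_t\mu$ replaces the point $X+t$ by $X'+t-s_mu$ whenever these two points are within $s_m$. It is applied independently to each of the $n$ points.

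Let $S$ be the set of $t$ for which \eqref{eq:rapid} holds for $\tau_t\mu$, with the above constants and for all $n$, both for exact samples and for every noise rule with $\sigma=s_m$. This is a Borel set, and it contains the set in question. Suppose that it has positive measure. By the Steinhaus theorem, for every large $m$ it contains two points $t$ and $t+s_mu$. Fix such an $m$ with $1-\epsilon_m>e^{-1/N}$.

With probability at least $(1-\epsilon_m)^n$, the noisy sample from $\tau_{t+s_mu}\mu$ equals the exact sample $(X_i'+t)$ from $\tau_t\mu$. For large $n$ this probability exceeds $2Ne^{-n/N}$, and $\exp(-e^{n/N})\le s_m$. So on some outcome a single set $\hat K$ is within $Ns_m$ of $K+t$ and within $2Ns_m$ of $K+t+s_mu$. But these two sets are at Hausdorff distance $5Ns_m$, a contradiction.
\end{proof}

\section{Future work}
We do not know whether overlapping systems can be learned in time polynomial in $k$, or whether the initial guess in Theorem~\ref{thm:fast} can be removed without passing to a list. Theorem~\ref{thm:main} leaves out overlapping systems which are reducible and do not consist of similarities. For compression of natural images, the main step would be to treat systems in which each map acts on a patch of the image, and in which self-similarity is only approximate.

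\appendix
\section{Additional proofs}\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $A$ be the common matrix. The data are the points $t+\sum_{l\ge1}A^{l-1}b_{\omega_{i,l}}$, for $i=1,\dots,n$, with independent uniform digits $\omega_{i,l}$. Let $\ell$ be the first position at which the $n$ digits are all $1$ or all $2$. With $L=J^n$ we have $\PP(\ell>L)=(1-2J^{-n})^L\le e^{-2}$.

Exchange $1$ and $2$ at position $\ell$ in all the addresses, and shift $t$ by $\pm A^{\ell-1}(b_1-b_2)$ so that the data do not change. This defines an involution $\iota$ on pairs $(t,\omega)$. It preserves $\ell$, and it preserves the product of Lebesgue measure and $\PP$.

Let $S$ be the set of pairs for which $t\in[0,1]^d$, $\ell\le L$, and the error of $\hat K$ is less than $r=\kappa^L|b_1-b_2|/2$. On $S$ the shift has length at least $2r$, so $S$ and $\iota S$ are disjoint. Both lie in the set where $\dist(t,[0,1]^d)\le\rho^{\ell-1}|b_1-b_2|$. The measure of this set tends to $1$ as $n\to\infty$, because $\ell\to\infty$ in probability.

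For uniform $t\in[0,1]^d$, the probability of an error less than $r$ is therefore at most $1/2+e^{-2}+o(1)$. This is below $2/3$ for large $n$, and $r\ge\exp(-CJ^n)$. \qed

\paragraph{Proof of Theorem~\ref{thm:fast}.}
The algorithm decodes the addresses of the sample points, one digit at a time. Decreasing $\kappa$, we may assume that $F^0$ is interior to $\G$. We take for $\N\subseteq\G$ a rational box around $F^0$ of diameter at most $1$, which we shrink finitely many times below.

Let $K^0=K_{F^0}$. For small $r$, the maps $f^0_j$ send the $r$-neighborhood of $K^0$ to disjoint subsets of its closed $\rho r$-neighborhood. Between these two neighborhoods we can choose a finite union $C_0$ of rational boxes which, for all $G\in\N$, is nice and contains a neighborhood of $K_G$ of fixed radius. Put $C_m(G)=\bigcup_{|u|=m}g_uC_0$.

It suffices to find, for large $k$, a rational $G\in\N$ with $|G-F|=\OO(\rho^k)$. We then replace $k$ by a constant multiple, and apply \eqref{eq:haus} and \cite[Theorem 1]{DSD}.

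The error of $G$, as seen from inside the piece with address $w$, is the affine field $e_w(G)=f_w^{-1}\circ g_w-\id$. From $e_{wj}=e_j+A_j^{-1}e_w\circ g_j$ we get
\begin{equation}\label{eq:growth}
\|e_{wj}(G)\|\le(\|e_w(G)\|+|G-F|)/\kappa .
\end{equation}
We need three facts, each uniform over $F,G\in\N$.

\emph{(i) The error is nearly a polynomial of bounded degree.} Expand $g_w$ in homogeneous coordinates. This writes $e_w(G)$ as a polynomial, without constant term, in the $J(d^2+d)$ coefficients of $G-F$. For any $D$, its part of degree greater than $D$ has norm at most $\Lambda^{|w|}|G-F|^{D+1}$, where $\Lambda\ge1$ depends only on $d$ and $\kappa$. Fix $D\ge1$ with $\Lambda\rho^D\le1$, and let $N$ be the number of monomials of degrees $1,\dots,D$.

\emph{(ii) Small errors at depth $t$ determine the maps.} There are $m_0$ and $\Lambda_1$ with the following property. If every word of length $m_0$ has an extension $w$ with $|w|\ge t$ and $\|e_w(G)\|\le1$, then $|G-F|\le\Lambda_1\rho^t$.

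To see this, let $V=\pi_G-\pi_F$, and let $A_j'$ be the linear part of $g_j$. Then
\[
V(j\omega)=(g_j-f_j)(\pi_F\omega)+A_j'V(\omega).
\]
Since $K_F$ is close to the spanning set $K^0$, this gives $\sup|V|\ge c_1|G-F|$ for a fixed $c_1>0$. Iterating the identity shows that $V$ oscillates by $\OO(m_0\rho^{m_0})|G-F|$ on the addresses with a given prefix of length $m_0$. If $m_0$ is large, there is therefore such a prefix on which $|V|\ge c_1|G-F|/2$. On the other hand, $|V|\le\rho^{|w|}(\|e_w(G)\|+\delta_0)$ on the addresses which begin with $w$. This proves (ii).

\emph{(iii) Moderate errors have witnesses.} By \cite[Proposition 3.1]{EKM}, if an affine map $g$ is close enough to the identity and $gK^0\supseteq K^0$, then $g=\id$. Choose $0<\zeta_0\le1$ so that $K^0\not\subseteq(\id+e)K^0$ whenever $0<\|e\|\le\zeta_0$. We also require that $(\id+e)f^0_aC_0$ and $f^0_bC_0$ be disjoint for $a\ne b$ and $\|e\|\le\zeta_0$. Put $\zeta=\kappa\zeta_0/(6N)$.

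For each $e$ in the compact set $\{\zeta\le\|e\|\le\zeta_0\}$, some piece $f^0_uK^0$ is disjoint from $(\id+e)K^0$. This persists under small perturbations, and $C_m(F^0)\to K^0$. So there are an integer $m\ge1$, a number $\beta>0$, finitely many boxes $R_1,R_2,\dots$ covering that compact set, and words $u_1,u_2,\dots$ of length $m$, such that after shrinking $\N$,
\begin{align}
\dist\big(f_{u_r}K_F,(\id+e)C_m(G)\big)&>\beta&&\text{for }e\in R_r,\label{eq:witness}\\
\dist\big(f_bK_F,(\id+e)g_aC_0\big)&>\beta&&\text{for }a\ne b\text{ and }\|e\|\le\zeta_0.\label{eq:vote}
\end{align}
We take $\beta$ so small that $C_m(F)$ contains the closed $\beta$-neighborhood of $K_F$.

Finally, shrink $\N$ so that $(1+\Lambda_1^D)\diam\N\le\zeta$, that $\|e_w(G)\|\le\zeta_0$ for $|w|=m_0$, and that the sets $\bigcup_{G\in\N}g_wC_0$ with $|w|=m_0$ are disjoint. We assume that $k\ge m_0$, and that the rounded data satisfy $|Y_i-X_i|\le\beta\kappa^k$. Then
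\begin{equation}\label{eq:round}
|f_w^{-1}Y_i-f_w^{-1}X_i|\le\beta\qquad\text{for }|w|\le k.
\end{equation}

\textbf{The algorithm.} A \emph{state} is a list of words $w_1,\dots,w_n$. Initially $w_i$ consists of the first $m_0$ digits of the address of $X_i$, which can be read from $Y_i$ by the last disjointness condition. The \emph{feasible set} of a state is
\[
\Feas=\{G\in\N:\ g_{w_i}^{-1}Y_i\in C_m(G)\text{ for all }i\}.
\]
A feasible $G$ \emph{votes} for the digit $a$ at the index $i$ if $g_{w_i}^{-1}Y_i\in g_aC_0$. A \emph{legal move} appends $a$ to $w_i$, provided that $|w_i|<k$ and all feasible systems vote for $a$ at $i$. The algorithm makes legal moves until none is left. It then returns a rational point of $\N$ within $\rho^k$ of $\Feas$.

There are at most $nk$ moves. After clearing denominators, each question the algorithm asks concerns a Boolean combination of $\OO(n)$ polynomial inequalities. These have degree $\OO(k)$, a fixed number of variables, and coefficients of polynomial bit length. Satisfiability of such a formula is decidable in polynomial time \cite[Chapter 13]{BPR}. The output is found by bisection.

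By \eqref{eq:round} and \eqref{eq:vote}, the true system $F$ is always feasible and votes for the true digit. So each $w_i$ is a prefix of the true address. Lengthening a prefix can only shrink $\Feas$, since $C_{m+1}(G)\subseteq C_m(G)$. A legal move therefore stays legal until it is made. It follows that the final state extends every state reachable by legal moves, and it suffices to exhibit one good sequence of legal moves.

\textbf{An order for revealing the digits.} The following process uses $F$, and serves only the analysis. Put $\epsilon=\kappa^{m_0}/(4N+4)$. Except with probability $\eta/2$, each word of length $m_0$ occurs more than $(N+1)\epsilon n$ times in the initial state. We assume this. For a state, let $t$ be the least integer such that more than $N\epsilon n$ of the words have length at most $t$, and let
\[
\Q=\{G\in\N:\ \|e_{w_i}(G)\|>\zeta\text{ for at most }\epsilon n\text{ indices }i\}.
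\]
If $G\in\Q$, then all but at most $(N+1)\epsilon n$ indices satisfy both $|w_i|\ge t$ and $\|e_{w_i}(G)\|\le\zeta$. By (ii),
\begin{equation}\label{eq:Q}
|G-F|\le\Lambda_1\rho^t\qquad\text{for all }G\in\Q .
\end{equation}
For $G\in\Q$ and $|w|\le t$, the remainder in (i) is then at most $\Lambda_1^D\diam\N\le\zeta$.

Associate with each $G\in\Q$ its vector of $N$ monomials. Among these vectors choose a basis of their span whose determinant, in absolute value, is at least half the supremum over all such bases. By Cramer's rule, each of the vectors is a combination of the basis with coefficients in $[-2,2]$. This is a barycentric spanner \cite{AK}. At most $N$ systems occur in the basis, and each has at most $\epsilon n$ exceptional indices. So some index $i$ with $|w_i|\le t$ is exceptional for none of them. For this index,
\begin{equation}\label{eq:safe}
\|e_{w_i}(G)\|\le2N\cdot2\zeta+\zeta\le5N\zeta\qquad\text{for all }G\in\Q .
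\end{equation}
As long as $t<k$, the process takes the least $i$ which satisfies $|w_i|\le t$ and \eqref{eq:safe}, and appends the next true digit to $w_i$.

This choice depends only on $F$ and on the digits already revealed. Conditionally on the past, the unrevealed digits are thus independent with law $p$. At a given state, let each $G\in\N$ label the index $i$ by the least $r$ with $e_{w_i}(G)\in R_r$, if there is one. The labels are determined by the signs of $\OO(n)$ polynomials of degree at most $k$ in a fixed number of variables. So there are only $(nk)^{\OO(1)}$ labelings \cite[Chapter 7]{BPR}.

Call a labeling \emph{bad} if it labels more than $\epsilon n$ indices, and yet no labeled address continues with its witness $u_r$. The probability that a bad labeling occurs at some state of the process is at most
\[
(nk)^{\OO(1)}(1-\kappa^m)^{\epsilon n}.
\]
This is at most $\eta/2$ when $n\ge C\log(k/\eta)$. We assume that no bad labeling occurs.

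\textbf{The moves are legal.} We prove by induction that at every state of the process,
\begin{equation}\label{eq:inv}
\|e_{w_i}(G)\|\le\zeta_0\qquad\text{for all }i\text{ and all }G\in\Feas .
\end{equation}
This holds initially by the choice of $\N$. Suppose that it holds at some state. Feasibility of $G$ means that $f_{w_i}^{-1}Y_i\in(\id+e_{w_i}(G))C_m(G)$ for all $i$. A feasible $G\notin\Q$ would label more than $\epsilon n$ indices. One of these would satisfy $f_{w_i}^{-1}X_i\in f_{u_r}K_F$, contradicting \eqref{eq:witness} and \eqref{eq:round}. Hence $\Feas\subseteq\Q$.

By \eqref{eq:inv}, \eqref{eq:vote} and \eqref{eq:round}, every feasible system votes for the true digit, so the next move of the process is legal. By \eqref{eq:safe} and \eqref{eq:growth}, the error at the extended word is at most $6N\zeta/\kappa=\zeta_0$ for every feasible system. Thus \eqref{eq:inv} persists.

The process ends with $t=k$ and $\Feas\subseteq\Q$. The final feasible set of the algorithm is contained in this $\Feas$. By \eqref{eq:Q}, it lies within $\Lambda_1\rho^k$ of $F$. \qed

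\section{IFS examples}\label{app:examples}
\textbf{The Cantor set and the Koch curve.} Both systems are irreducible, the second because it contains a rotation by $60^\circ$. Their attractors have less than full dimension, so no choice of weights gives a saturated measure.

\textbf{The Sierpinski triangle.} Here every line is invariant. The uniform measure is symmetric under rotation by $120^\circ$, and a point is determined linearly by two projections. So every projection onto a line has dimension at least $\frac12\dim\mu$. Saturation would force $\dim\mu\ge2$, whereas $\dim\mu=\log3/\log2$.

\textbf{Overlapping systems.} If $\sum_j|\det A_j|<1$, then $\dim\mu<d$ by the upper bound in \cite{Fal}. Part 1 of Theorem~\ref{thm:main} thus covers every spanning irreducible IFS with this property, whatever its translations and weights. It also covers the golden ratio Bernoulli convolution, generated by $x\mapsto\lambda x\pm1$ with $\lambda=(\sqrt5-1)/2$ and equal weights. Its dimension is below $1$ by Garsia's entropy bound \cite{Garsia}.

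\section{From the estimate to a network}\label{app:lift}
Choose a convex polytope $C_0$ close to a large ball, so that all maps occurring in $\G$ send it into itself. Following \cite[Appendix C]{DSD}, add a coordinate $z$ on which the $j$-th map of $\hat G$ acts by
\[
z\mapsto\frac z{3(J+1)}+\frac j{J+1}.
\]
The set $C_0\times[0,1]$ is nice for the lifted system. So there is an NNF $\varphi$ on $\RR^{d+1}$, of width $\OO(1)$ and depth $\OO(k)$, such that
\[
\Big\{x:\max_{0\le z\le1}\varphi(x,z)\ge0\Big\}
\]
is within $2^{-k-1}$ of $K_{\hat G}$. In the setting of part 1 of Theorem~\ref{thm:main}, this set is within $2^{-k}$ of $K$ with probability at least $1-\eta$, once $n\ge C\log(k/\eta)$ and $\sigma\le2^{-k}/C$.

\end{document}
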